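# Collective solutions of equilibrium problems with pairs of bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract** Balaj obtained an existence theorem for equilibrium problems whose bifunction $f$ is linked, through generalized pseudomonotonicity, to a properly quasimonotone bifunction. We keep the link and relax proper quasimonotonicity to a condition of Hadwiger–Debrunner type, imposed on only $d+1$ out of any $p$ finite sets and tested along an affine map into $\mathbb R^d$. Suppose that the domain is a compact convex set in a Hausdorff topological vector space and that the sets $\{x:f(x,y)\ge0\}$ are closed. Then there are $k$ points with $\max_j f(x_j,y)\ge 0$ for all $y$, where $k$ depends only on $p$ and $d$. We also prove a noncompact version, whose case $d=0$ is Balaj's theorem. The best value of $k$ is exactly $\binom p2$ for $d=1$. For fixed $d\ge2$ it lies between constant multiples of $p^{2d}$ and $p^{d(d+1)}\ln p$.

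**Keywords** Equilibrium problem · Proper quasimonotonicity · Generalized pseudomonotonicity · $(p,q)$-theorem · Minimax inequality

## 1 Introduction and preliminaries

Let $X$ be a nonempty convex subset of a Hausdorff topological vector space and let $f:X\times X\to\mathbb R$. The equilibrium problem [4] asks for a point

$$x_0\in X\ \text{ with }\ f(x_0,y)\ge0\ \text{ for all }y\in X. \tag{EP}$$

Balaj [3] attaches to $f$ a second bifunction $g$, subject to two requirements. First, $g$ is *properly quasimonotone*, that is, every nonempty finite set $A\subseteq X$ satisfies

$$\min_{z\in A}g(z,x)\le0\quad\text{for all }x\in\operatorname{conv}A. \tag{1}$$

Second, $-g$ is *generalized pseudomonotone with respect to* $-f$, that is, there is a map $h:X\to X$ such that

$$x,y\in X,\quad g(h(y),x)\le0\ \Longrightarrow\ f(x,y)\ge0. \tag{2}$$

By [3, Theorem 1], (EP) is then solvable, provided that the sets $F(y)=\{x\in X:f(x,y)\ge0\}$ are compactly closed and one of them lies in a compact subset of $X$. A set is *compactly closed* if its trace on every compact set is closed in that set.

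For a single solution, the two requirements are also necessary. If $x_0$ solves (EP), take $h\equiv x_0$, put $g(x_0,x)=1$ for $x\ne x_0$, and put $g=0$ elsewhere. Other general criteria [6, 7] rest on the finite intersection property of the sets $F(y)$. We ask what survives when (1) holds for only some sets $A$, so that this property may fail.

**Definition 1** A set $S\subseteq X$ *solves* $Y\subseteq X$ if for every $y\in Y$ there is $x\in S$ with $f(x,y)\ge0$. The set $Y$ is *finitely solvable* if each of its finite subsets is solved by one point.

Throughout, $d\ge0$ and $p\ge d+1$ are integers, and $\mathcal I$ is the family of $(d+1)$-element subsets of $\{1,\dots,p\}$. We fix an affine map $L:X\to\mathbb R^d$, not necessarily continuous. For $I\in\mathcal I$ and nonempty sets $B_i\subseteq\mathbb R^d$, put

$$\operatorname{core}(B_i:i\in I)=\bigcap\big\{\operatorname{conv}\{b_i:i\in I\}\ :\ b_i\in B_i\text{ for }i\in I\big\}.$$

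A point lies outside the core exactly when some affine function is negative at that point and positive somewhere on each $B_i$. Hence the core is unchanged when the $B_i$ are replaced by their convex hulls. It grows when they shrink. If compact sets $B_i$ converge in the Hausdorff metric, every limit of points of their cores lies in the core of the limit sets.

**Definition 2** The bifunction $g$ is *properly quasimonotone of order $p$ along $L$* if for any nonempty finite sets $A_1,\dots,A_p\subseteq X$, not necessarily distinct, there is $I\in\mathcal I$ such that, with $A_I=\bigcup_{i\in I}A_i$,

$$x\in\operatorname{conv}A_I,\quad Lx\in\operatorname{core}(L(A_i):i\in I)\ \Longrightarrow\ \min_{z\in A_I}g(z,x)\le0. \tag{3}$$

A properly quasimonotone bifunction has this property for all $p$ and $L$. For $d=0$ the two notions coincide, as one sees by taking the $A_i$ equal. If $L$ is injective, Definition 2 says precisely that

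$$\text{among any $p$ points of $X$, repetitions allowed, some $d+1$ form a set satisfying (1).} \tag{4}$$

Indeed, singletons $A_i$ give (4). For the converse, apply (4) to one point from each $A_i$.

Condition (4) is modelled on the $(p,q)$-property of Hadwiger and Debrunner, under which convex sets can be pierced by boundedly many points (Alon and Kleitman [2]). Extensions such as [1] still restrict the intersections of the sets, whereas our sets $F(y)$ may have any shape. The colorful and sparse KKM theorems surveyed in [13] impose a covering condition on every face. Holmsen and Hubard [10, Problem 6] ask for a $(p,q)$-theorem for continuous images of convex sets. Our result is similar in spirit, but it uses the affine structure and does not settle their problem. We know of no earlier $(p,q)$-theorem for the covering condition (1).

Section 2 contains the main theorem, and Sect. 3 examines its sharpness. Sections 4 and 5 treat a minimax inequality and vector problems.

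## 2 Scalar equilibrium problems

**Theorem 1** *Let $X$ be a nonempty convex subset of a Hausdorff topological vector space, $L:X\to\mathbb R^d$ an affine map and $p\ge d+1$. Let $f,g:X\times X\to\mathbb R$ satisfy:*

*(i) the set $\{x\in X:f(x,y)\ge0\}$ is compactly closed for every $y\in X$;*

*(ii) $g$ is properly quasimonotone of order $p$ along $L$;*

*(iii) $-g$ is generalized pseudomonotone with respect to $-f$.*

*Then $X$ can be partitioned into $k$ finitely solvable sets, where*

$$k=1\ \text{ if }d=0,\qquad k\le\binom p2\ \text{ if }d=1,\qquad k\le c_d\,p^{d(d+1)}\ln p\ \text{ if }d\ge2,$$

*and $c_d$ depends only on $d$. If $d=1$ and $L$ is injective, one can take $k\le p-1$.*

*If $K\subseteq X$ is compact and $f(x,y_0)<0$ for all $x\in X\setminus K$, then the part containing $y_0$ is solved by one point of $K$. In particular, when $X$ is compact, there are $x_1,\dots,x_k\in X$ such that $\max_jf(x_j,y)\ge0$ for all $y\in X$.*

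The proof needs four lemmas. A *cycle* of length $l\ge2$ is a sequence of distinct indices $i_1,\dots,i_l$. Its *product* in a matrix $E$ is $E_{i_1i_2}\cdots E_{i_li_1}$. Part (a) below is the classical diagonal scaling of a nonnegative matrix. Part (b) is a qualitative relative of Rump's cycle estimates [16].

**Lemma 2** *Let $n\ge2$ and $\theta>0$. Consider real $n\times n$ matrices with zero diagonal.*

*(a) If $E$ is nonnegative and every cycle of length $l$ has product at most $\theta^l$, then there are $w_i>0$ with $E_{ij}w_j\le\theta w_i$ for all $i,j$.*

*(b) There is $\delta>0$ such that, if all principal minors of $\mathrm{Id}+V$ are within $\delta$ of $1$, then every cycle of length $l$ has a product in $V$ of modulus at most $\theta^l$.*

*Proof* (a) Let $w_i$ be the largest product of entries of $E/\theta$ along a walk starting at $i$, the empty walk having product $1$. The maximum exists because deleting a cycle from a walk does not decrease its product. Prefixing the step $i\to j$ to a best walk from $j$ gives the inequality.

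(b) Otherwise there are matrices $V^m$ such that the principal minors of $\mathrm{Id}+V^m$ tend to $1$, while the largest geometric mean $\lambda_m$ of the moduli along a cycle exceeds $\theta$. Since $\det(\mathrm{Id}+V)_J=\sum_{J'\subseteq J}\det V_{J'}$, all nonempty principal minors of $V^m$ tend to $0$.

Apply (a) to $(|V^m_{ij}|)$ and $\lambda_m$. The matrices with entries $V^m_{ij}w_j/(\lambda_mw_i)$ are bounded, each has a cycle with product $\pm1$, and their principal minors tend to $0$. A limit point therefore has vanishing principal minors and a cycle with nonzero product.

Take a shortest such cycle. The principal submatrix on its indices has no other nonzero entry, since that entry would create a shorter cycle. Its determinant is thus nonzero, a contradiction. ∎

For $u_0,\dots,u_d\in\mathbb R^d$, let $D(u_0,\dots,u_d)$ be the determinant with columns $(u_j,1)$. Consider polytopes $Q_0,\dots,Q_d\subset\mathbb R^d$. Choose two positions $i\ne j$, and fix a vertex of the corresponding polytope in every other position. Then $D$ becomes a function $\Delta(u,v)$ on $Q_i\times Q_j$. We call the tuple *$\varepsilon$-regular* if, for all such choices, $\Delta$ does not vanish and

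$$\left|\frac{\Delta(u,v)\,\Delta(u',v')}{\Delta(u,v')\,\Delta(u',v)}-1\right|\le\varepsilon\qquad(u,u'\in Q_i,\ v,v'\in Q_j). \tag{5}$$

**Lemma 3** *For each $d\ge1$ there is $\varepsilon>0$ such that every $\varepsilon$-regular tuple has a nonempty core.*

*Proof* Changing one vertex at a time, we see that $D$ has the same nonzero sign on all selections of vertices. Fix vertices $b_j$ of $Q_j$, and let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates with respect to them. Then $\lambda_j(u)>0$ for every vertex $u$ of $Q_j$.

Given vertices $u_j$ of $Q_j$, write $\big(\lambda_i(u_j)/\lambda_j(u_j)\big)_{i,j}=\mathrm{Id}+V$. Let $\phi(J)$ be the value of $D$ with $u_j$ in the positions $j\in J$ and $b_j$ elsewhere, divided by $D(b_0,\dots,b_d)$. For $J=\{j_1,\dots,j_l\}$ put $J_r=\{j_1,\dots,j_r\}$. Then

$$\det(\mathrm{Id}+V)_J=\frac{\phi(J)}{\prod_{j\in J}\phi(\{j\})}=\prod_{1\le r<t\le l}\frac{\phi(J_r\cup\{j_t\})\,\phi(J_{r-1})}{\phi(J_r)\,\phi(J_{r-1}\cup\{j_t\})}.$$

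Each factor is a quotient of the form (5). So for small $\varepsilon$, depending only on $d$, Lemma 2(b) applies to every such $V$ with $\theta=1/(2d)$.

Put $E_{ii}=0$. For $i\ne j$, let $E_{ij}$ be the maximum of $|\lambda_i(u)/\lambda_j(u)|$ over the vertices $u$ of $Q_j$. A cycle uses each column at most once, so its product in $E$ is attained, in modulus, by a single matrix $V$. Lemma 2(a) gives $w_i>0$ with $\sum_i w_i=1$ and $E_{ij}w_j\le w_i/(2d)$.

For the norm $\|a\|=\max_i|a_i|/w_i$, every $V$ has operator norm at most $1/2$. Hence $a=(\mathrm{Id}+V)^{-1}w$ satisfies $\|a-w\|\le1$, and so $a\ge0$. The identity $w=(\mathrm{Id}+V)a$ says that $\sum_iw_ib_i$ is the convex combination of the $u_j$ with coefficients $a_j/\lambda_j(u_j)$. This point does not depend on the vertices $u_j$, so it lies in the core. ∎

The next lemma is related to Pach's selection theorem [14] and to the same-type lemma, for which Bukh and Vasileuski [5] obtain the same exponent. The idea of showing that most tuples of cells of a simplicial partition have a nonempty core is due to Rubin [15]; see [17] for recent work on selection lemmas. We count these tuples by means of Lemma 3.

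We use Matoušek's partition theorem [11] in the following form, which is trivial for $d=1$. Take $n$ points in general position in $\mathbb R^d$ and an integer $s$ with $d+1\le s<n$. The points can be split into classes of between $s$ and $2s$ points, each class enclosed in an open, possibly unbounded, simplex, so that every hyperplane meets $O((n/s)^{1-1/d})$ of the simplices. Here and below, implied constants depend only on $d$.

**Lemma 4** *For each $d\ge1$ there are $n_d\in\mathbb N$ and $\gamma_d>0$ with the following property. For every $p\ge d+1$ and every finitely supported probability measure $\mu$ on $\mathbb R^d$, there are polytopes $P_1,\dots,P_p$, each with at most $n_d$ vertices, such that*

$$\mu(P_i)\ge\gamma_d\,p^{-d^2}\ \text{ for all }i,\qquad \operatorname{core}(P_i:i\in I)\ne\emptyset\ \text{ for all }I\in\mathcal I.$$

*Proof* Let $\mu_n\to\mu$ weakly, where $\mu_n$ is uniform on $n$ points in general position inside a fixed compact simplex. Apply the partition theorem to these points, with $s$ to be chosen later. Shrink the resulting simplices slightly and intersect them with the fixed one. We obtain compact polytopes $Q_1,\dots,Q_m$, where $m\ge n/(2s)$. Each contains at least $s$ of the points. Each has at most $2d+2$ facets, hence at most $n_d$ vertices. Every hyperplane meets at most $\kappa=O(m^{1-1/d})$ of them.

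Take $\varepsilon$ from Lemma 3 and an integer $q\ge3/\varepsilon$. We claim that only $O(\kappa m^d)$ of the $m^{d+1}$ ordered tuples of these polytopes fail to be $\varepsilon$-regular. It suffices to count the failures for one pair of positions.

Suppose first that the $d-1$ fixed vertices are affinely dependent. Then one of their polytopes meets the affine hull of the other $d-2$ vertices. This leaves at most $\kappa$ choices for that polytope, and so accounts for $O(\kappa m^d)$ tuples.

Now fix one of the $O(m^{d-1})$ choices of polytopes and affinely independent vertices. Then

$$\Delta(u,v)=\alpha(u)\beta(v)-\alpha(v)\beta(u)$$

for two linearly independent affine functions $\alpha,\beta$. At most $\kappa$ polytopes meet $\{\beta=0\}$. The function $\alpha/\beta$ maps each of the others onto a compact interval, and no real number lies in more than $\kappa$ of these intervals.

Consider two intervals whose distance $\rho$ exceeds $q$ times the length of the shorter one. On the corresponding product of polytopes $\Delta\ne0$. If $t,t',r,r'$ are the values of $\alpha/\beta$ at $u,u',v,v'$, the left side of (5) equals

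$$\frac{|t-t'|\,|r-r'|}{|t-r'|\,|t'-r|}.$$

By symmetry, assume $|t-t'|\le\rho/q$. Since $|r-r'|\le|t-r'|+|t'-r|+|t-t'|$, this quotient is at most $2/q+1/q^2\le\varepsilon$.

On the other hand, an interval of length at least $l$, at distance at most $ql$ from $[t,t+l]$, contains one of the points $t+jl$, where $j$ is an integer and $-q\le j\le q+1$. Thus at most $2\kappa m+2(2q+2)\kappa m$ ordered pairs fail. This proves the claim.

A random tuple is therefore irregular with probability at most $cm^{-1/d}$, where $c$ depends only on $d$. Put $m_0=\lceil(2^{d+1}cp^d)^d\rceil$. Let $n$ be a large multiple of $2m_0$ and take $s=n/(2m_0)$, so that $m\ge m_0$.

Draw $2p$ polytopes uniformly and independently. The expected number of irregular $(d+1)$-element subfamilies is at most $(2p)^{d+1}cm^{-1/d}\le p$. Choose an outcome with at most $p$ of them, and delete one member from each. At least $p$ polytopes remain. Each has $\mu_n$-measure at least $1/(2m_0)$, and by Lemma 3 any $d+1$ of them have a nonempty core.

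Finally let $n\to\infty$ along a subsequence for which the vertices of $p$ such polytopes converge. The limit polytopes have nonempty cores. Weak convergence, applied to their closed neighborhoods, shows that each has $\mu$-measure at least $1/(2m_0)$. ∎

**Lemma 5** *Assume (i)–(iii), and let $h$ be as in (2). Let $Y_1,\dots,Y_p$ be nonempty finite subsets of $X$ such that $\operatorname{core}(Lh(Y_i):i\in I)\ne\emptyset$ for every $I\in\mathcal I$. Then some $Y_i$ is solved by at most $\binom{p-1}d$ points.*

*Proof* Choose a point $s_I$ in each core. The set $C=\operatorname{conv}h(\bigcup_iY_i)$ is compact and finite-dimensional. For $\mathbf y=(y_1,\dots,y_p)\in\prod_iY_i$ and $I\in\mathcal I$, choose

$$\xi_I(\mathbf y)\in\operatorname{conv}\{h(y_i):i\in I\}\quad\text{with}\quad L\xi_I(\mathbf y)=s_I.$$

By (i), the sets

$$U_{\mathbf y}=\{\mathbf x=(x_I)\in C^{\mathcal I}:f(x_I,y_i)<0\text{ whenever }i\in I\in\mathcal I\}$$

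are open in $C^{\mathcal I}$.

Suppose the conclusion fails. Then, for every $\mathbf x$ and $i$, the $\binom{p-1}d$ points $x_I$ with $I\ni i$ do not solve $Y_i$. Hence the $U_{\mathbf y}$ cover $C^{\mathcal I}$. Let $(\lambda_{\mathbf y})$ be a subordinate partition of unity. Brouwer's theorem gives $\mathbf x$ with

$$x_I=\sum_{\mathbf y}\lambda_{\mathbf y}(\mathbf x)\,\xi_I(\mathbf y)\qquad(I\in\mathcal I).$$

Put $A_i=\{h(y_i):\lambda_{\mathbf y}(\mathbf x)>0\}$. For every $I$ we have $x_I\in\operatorname{conv}A_I$ and $Lx_I=s_I\in\operatorname{core}(L(A_i):i\in I)$. By (2), $g(z,x_I)>0$ for all $z\in A_I$. This contradicts (ii). ∎

*Proof of Theorem 1* We first show that every nonempty finite set $Y\subseteq X$ is solved by the stated number of points.

*The case $d=0$.* Apply Lemma 5 with $Y_1=\dots=Y_p=Y$.

*The case $d\ge2$.* Put $T=Lh(Y)$ and $\eta=\gamma_dp^{-d^2}$. Call a polytope $P$ with at most $n_d$ vertices *light* if $\{y\in Y:Lh(y)\in P\}$ is solved by at most $\binom{p-1}d$ points. Let $\mathcal D$ be a finite family of light polytopes that realizes all traces of light polytopes on $T$.

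By Lemmas 4 and 5, every probability measure on $T$ gives mass at least $\eta$ to some member of $\mathcal D$. As in the scheme of Alon and Kleitman [2], we now use duality and then a net. The minimax theorem for matrix games gives a probability measure $\nu$ on $\mathcal D$ such that each set

$$R_t=\{P\in\mathcal D:t\in P\},\qquad t\in T,$$

has $\nu$-measure at least $\eta$.

Each member of $\mathcal D$ is an intersection of $O(1)$ closed half-spaces. Hence the points of $\mathbb R^d$ have only $O(n^d)$ membership patterns with respect to any $n$ members. So the system $(R_t)$ has VC-dimension $O(1)$.

The $\varepsilon$-net theorem ([9]; see [12, Theorem 10.2.4]) states that, in a system of bounded VC-dimension, some $O(\eta^{-1}\ln(2/\eta))$ elements meet all the sets of measure at least $\eta$. Thus $O(p^{d^2}\ln p)$ light polytopes cover $T$. Consequently $O(p^{d^2+d}\ln p)$ points solve $Y$.

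*The case $d=1$.* The argument is akin to the KKM proof of Gallai's theorem in [13]. List $Y=\{y_1,\dots,y_n\}$ so that $t_m=Lz_m$ is nondecreasing, where $z_m=h(y_m)$. Put $C=\operatorname{conv}h(Y)$. For a probability vector $\mu\in\mathbb R^n$ with partial sums $0=\sigma_0\le\dots\le\sigma_n=1$, define

$$\mu^i_m=p\cdot\operatorname{length}\Big([\sigma_{m-1},\sigma_m]\cap\Big[\frac{i-1}p,\frac ip\Big]\Big),\qquad w_i=\sum_m\mu^i_mz_m,\qquad A_i=\{z_m:\mu_m^i>0\}.$$

The point $w_i\in\operatorname{conv}A_i$ depends continuously on $\mu$. For $i<p$, the set

$$T_i(\mu)=\Big\{t:\sum_{t_m<t}\mu_m\le\frac ip\le\sum_{t_m\le t}\mu_m\Big\}$$

is a nonempty compact subinterval of $[t_1,t_n]$, and the map $T_i$ has a closed graph.

Let $t\in T_i(\mu)$ and $j>i$. If $\mu^i_m>0$, then $\sigma_{m-1}<i/p$, so $t_m\le t$. If $\mu^j_m>0$, then $\sigma_m>i/p$, so $t_m\ge t$. Hence $T_i(\mu)\subseteq\operatorname{core}(L(A_i),L(A_j))$. It follows that

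$$\Gamma_{ij}(\mu)=\{x\in[w_i,w_j]:Lx\in T_i(\mu)\}$$

is nonempty, convex and compact, and $\Gamma_{ij}$ has a closed graph.

Suppose that no $\binom p2$ points solve $Y$. Then the open sets $\{\mathbf x\in C^{\mathcal I}:f(x_{ij},y_m)<0\text{ for all }i<j\}$, $1\le m\le n$, cover $C^{\mathcal I}$. Let $\mu(\mathbf x)$ be a subordinate partition of unity. Kakutani's theorem gives $\mathbf x$ with $x_{ij}\in\Gamma_{ij}(\mu(\mathbf x))$ for all $i<j$. By (2), the associated sets $A_i$ violate (3) for every pair $\{i,j\}$, a contradiction.

If $L$ is injective, then $\Gamma_{ij}(\mu)=\{x\in C:Lx\in T_i(\mu)\}$ does not depend on $j$. The same argument then works in $C^{p-1}$, with $x_{ij}=x_i$.

*Passage to $X$.* Let $k$ be the bound just obtained. For a finite set $Y$, consider the colorings $X\to\{1,\dots,k\}$ in which each color class meets $Y$ in a set solved by one point. They form a nonempty closed subset of the compact space $\{1,\dots,k\}^X$. These subsets decrease as $Y$ grows, so they have a common element. Its nonempty color classes form the required partition.

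Finally, let $Y'$ be the part containing $y_0$. Since $F(y_0)\subseteq K$, the closed subsets $F(y)\cap K$ of $K$, $y\in Y'$, have the finite intersection property. Any point of their intersection solves $Y'$. ∎

**Remark 1** For $d=0$ there is only one part, and we recover [3, Theorem 1] together with its coercivity condition. No restriction is placed on the dimension of $X$, whatever the value of $d$.

Denote by $k_d(p)$ the least number of parts that suffices in Theorem 1 for all admissible $X,L,f,g$. Taking $L$ to be the inclusion map gives the following corollary.

**Corollary 6** *Let $X\subseteq\mathbb R^d$ be nonempty, compact and convex, and let the sets $F(y)$ be closed. If (2) and (4) hold, then $X$ is solved by at most $k_d(p)$ points. When $d=1$, it is solved by at most $p-1$ points.*

**Example 1** Let $L$ map $X$ onto $[0,1]$. Put

$$f(x,y)=\frac1{2(p-1)}-|Lx-Ly|,\qquad g(z,x)=-f(x,z).$$

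Given $A_1,\dots,A_p$, choose $a_i\in A_i$. Two of the numbers $La_i$ differ by at most $1/(p-1)$, and the corresponding pair of indices satisfies (3). So (ii) and (iii) hold, and (i) holds if $L$ is continuous. Exactly $p-1$ points are needed to solve $X$. Hence (EP) has no solution for $p\ge3$. Taking $X=[0,1]$ shows that the bound $p-1$ is optimal.

**Example 2** Condition (ii) does not allow one to split $X$ into finitely many pieces whose finite subsets satisfy (1). Take finite triangle-free graphs with unbounded chromatic numbers, such as Mycielski's, and place their vertex sets in disjoint subintervals of $X=[0,1]$. For each edge choose an open interval between its ends, so that these intervals are pairwise disjoint and contain no vertex.

Put $g(z,x)=1$ if $x$ lies in the interval of an edge at $z$, and $g(z,x)=0$ otherwise. A pair violates (1) exactly when it is an edge. So (4) holds with $p=3$, yet every finite partition of $X$ has a part containing an edge.

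## 3 Sharpness of the bounds

**Theorem 7** *We have $k_1(p)=\binom p2$ for all $p\ge2$. For each $d\ge2$ there is $c_d'>0$ such that $k_d(p)\ge c_d'\,p^{2d}$ for all $p\ge d+1$.*

*Proof* Let $d\ge1$ and $N=k_d(p)$. Since $N\ge1$, we may assume that $p\ge3$ if $d=1$, and that $p\ge4d$ if $d\ge2$.

Divide $[0,1]^d$ into $M=n^d$ equal cubes, and let $T$ be the set of their centers. Let $\Sigma$ be the simplex of probability measures on $T$, with the $\ell^1$-norm. Put $X=\Sigma\times[0,1]$ and $\varepsilon=M^{-2}$, and let $L(x,r)$ be the barycenter of $x$.

Choose a finite set $\mathcal S\subset\Sigma^N$ such that every point of $\Sigma^N$ is, in each coordinate, at distance less than $\varepsilon$ from some member of $\mathcal S$. For $S=(s_1,\dots,s_N)\in\mathcal S$, choose $t(S)\in T$ with $\sum_ms_m(t(S))\le N/M$. Put $y_S=(\delta_{t(S)},r_S)$, where the numbers $r_S\in[0,1]$ are distinct. Define

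$$g(y_S,(x,r))=\varepsilon-\min_m\|x-s_m\|.$$

Put $g(z,\cdot)=0$ for all other $z$, and $f(u,y)=-g(y,u)$.

Conditions (i) and (iii) hold, $X$ is compact, and no $N$ points solve $X$. By the definition of $N$, condition (ii) fails. Take sets $A_1,\dots,A_p$ witnessing this, and let $x_I\in\Sigma$ be the first component of a point violating (3) for $I$.

Each $A_i$ consists of points $y_S$. Put $B_i=L(A_i)\subseteq T$. The measure $x_I$ is supported on $\bigcup_{i\in I}B_i$, and its barycenter lies in $\operatorname{core}(B_i:i\in I)$. Whenever $y_S\in A_I$, it is at distance less than $\varepsilon$ from a component of $S$. Hence

$$x_I(t)\le N/M+\varepsilon\qquad(t\in T). \tag{6}$$

If the $x_I$ with $I$ in a subfamily $\mathcal J$ are mutually at least $2\varepsilon$ apart, no two of them are close to the same component. In that case

$$\sum_{I\in\mathcal J}x_I(t)\le N/M+|\mathcal I|\varepsilon\quad\text{for every $t$ lying in at most one }B_i. \tag{7}$$

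Let $n\to\infty$ along a subsequence for which $\operatorname{conv}B_i\to Q_i$ in the Hausdorff metric and $x_I\to\nu_I$ weakly. By (6), $\nu_I\le N\operatorname{vol}$. The measure $\nu_I$ is supported on $\bigcup_{i\in I}Q_i$, and its barycenter $s_I$ lies in $\operatorname{core}(Q_i:i\in I)$.

Call $i$ *full* if $Q_i$ has interior points. Every $I$ contains a full index, so at least $p-d\ge d+1$ indices are full. Moreover,

$$\text{no hyperplane meets the interiors of $d+1$ of the sets }Q_i, \tag{8}$$

since selections on its two open sides would span disjoint simplices. As any $d$ points lie on a hyperplane, the interiors of the $Q_i$ are pairwise disjoint. So the compact set $Z=\bigcup_{i\ne j}(Q_i\cap Q_j)$ has volume zero.

We claim that, if $I$ consists of full indices, then $\nu_I(Q_j)>0$ for all $j\in I$. Otherwise, by absolute continuity, $s_I$ is interior to $\operatorname{conv}\bigcup_{i\in I\setminus\{j\}}Q_i$. Take $s_I$ as the origin. The sets $Q_i$, $i\in I\setminus\{j\}$, then generate $\mathbb R^d$ as a convex cone. Choose $b_i\in\operatorname{int}Q_i$ for $i\in I$, and write

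$$b_j-\sum_{i\ne j}b_i=\sum_{i\ne j}a_iq_i,\qquad a_i\ge0,\quad q_i\in Q_i.$$

Then $b_j=\sum_{i\ne j}(1+a_i)b_i'$ with $b_i'\in\operatorname{int}Q_i$. By (8), $b_j$ and the $b_i'$ are affinely independent, so this is their only linear dependence up to a factor. It has coefficients of both signs. But the origin lies in their convex hull, a contradiction.

Let $J$ be a set of at least $d+1$ full indices. For $I\subseteq J$ we now know that $\nu_I(Q_j)>0$ exactly when $j\in I$. These measures are therefore distinct, and (7) applies to the corresponding $x_I$ for large $n$.

On a compact set disjoint from $Z$, each point lies in at most one $B_i$ once $n$ is large. Passing to the limit gives $\sum_{I\subseteq J}\nu_I\le N\operatorname{vol}$ off $Z$, and hence everywhere. Comparing total masses, we obtain

$$\binom{|J|}{d+1}\le N\sum_{i\in J}\operatorname{vol}Q_i. \tag{9}$$

Let $d=1$, and suppose that some $Q_i$ is a singleton $\{t\}$. For every $j\ne i$, the point $s_{\{i,j\}}$ is interior to $Q_j$ and lies between $t$ and each point of $Q_j$. So it equals $t$. Since $p\ge3$, this contradicts the disjointness of the interiors. Thus all indices are full, and (9) gives $N\ge\binom p2$. Theorem 1 gives the reverse inequality.

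Let $d\ge2$. We count widths, much as in [5, Sect. 4]. By (8), the widths of the full sets in any one coordinate direction add up to at most $d$. Hence fewer than $p/4$ full sets have coordinate widths with sum exceeding $4d^2/p$. The remaining full indices form a set $J$ with $|J|\ge p/2$. For $i\in J$, the inequality of the means gives $\operatorname{vol}Q_i\le(4d/p)^d$. Now (9) yields

$$N\ge\frac{|J|^d}{(d+1)^{d+1}}\Big(\frac p{4d}\Big)^d\ge c_d'\,p^{2d}.\qquad∎$$

**Remark 2** For $d\ge2$ the exponents $2d$ and $d(d+1)$ do not match. We have not determined the exact growth of $k_d(p)$.

**Example 3** The number $d+1$ in (4) cannot be lowered to $d$, even if *every* set of at most $d$ points satisfies (1). Let $d\ge1$, let $T\subset\mathbb R^d$ be a finite set with algebraically independent coordinates, and put $X=\operatorname{conv}T$.

For $t\in T$, let $G(t)$ consist of the convex combinations of at most $d$ points of $T$ in which $t$ has coefficient at least $1/d$. Put $g(t,x)=\operatorname{dist}(x,G(t))$ for $t\in T$, put $g(z,\cdot)=0$ for $z\notin T$, and let $f(x,y)=-g(y,x)$. Then (i) and (iii) hold, and (1) holds whenever $|A|\le d$.

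Let $x$ lie in some $G(t)$. Let $\Lambda$ be the intersection of all flats $\operatorname{aff}A\ni x$ with $A\subseteq T$ and $|A|\le d$. At most $d$ of these flats already determine $\Lambda$, and they involve a set $T'$ of at most $d^2$ points.

Suppose that $x\in G(t)$ for some $t\notin T'$, through a combination of the points of a set $A$. Then $t$ lies in $\operatorname{aff}(\Lambda\cup(A\setminus\{t\}))\subseteq\operatorname{aff}A$. This proper flat is defined over the field generated by the coordinates of $T\setminus\{t\}$, which contradicts algebraic independence. So at least $|T|/d^2$ points are needed to solve $X$, and $|T|$ is arbitrary.

## 4 Applications

The next result is a counterpart of Ky Fan's minimax inequality [8] in which no concavity is assumed.

**Theorem 8** *Let $X\subseteq\mathbb R^d$ be nonempty, compact and convex, let $p\ge d+1$, and put $k=k_d(p)$. If $\varphi:X\times X\to\mathbb R$ is lower semicontinuous in its first variable, then there are $x_1,\dots,x_k\in X$ with*

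$$\sup_{y\in X}\ \min_{j}\varphi(x_j,y)\ \le\ \sup_{y_1,\dots,y_p\in X}\ \min_{I\in\mathcal I}\ \sup_{x\in\operatorname{conv}\{y_i:i\in I\}}\ \min_{i\in I}\varphi(x,y_i).$$

*Proof* Denote the right side by $\lambda$. Taking the $y_i$ equal shows that $\lambda>-\infty$, and we may assume that $\lambda<\infty$. The bifunctions $f(x,y)=\lambda-\varphi(x,y)$ and $g(z,x)=\varphi(x,z)-\lambda$ satisfy (4), and they satisfy (2) with $h(y)=y$. Corollary 6 gives the conclusion. ∎

**Remark 3** If $\varphi$ is quasiconcave in its second variable, the right side equals Fan's bound $\sup_x\varphi(x,x)$.

## 5 Vector equilibrium problems

Theorem 1 uses only the signs of $f$ and $g$, so it transfers directly to vector problems.

**Theorem 9** *Let $X$, $L$ and $p$ be as in Theorem 1. Let $P,Q$ be subsets of a vector space $E$, and let $\Phi,\Psi:X\times X\to E$ satisfy:*

*(i) the set $\{x\in X:\Phi(x,y)\in P\}$ is compactly closed for every $y\in X$;*

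*(ii) for any nonempty finite sets $A_1,\dots,A_p\subseteq X$ there is $I\in\mathcal I$ such that each $x\in\operatorname{conv}A_I$ with $Lx\in\operatorname{core}(L(A_i):i\in I)$ has $\Psi(z,x)\in Q$ for some $z\in A_I$;*

*(iii) for every $y\in X$ there is $z\in X$ such that, for all $x\in X$, $\Psi(z,x)\in Q$ implies $\Phi(x,y)\in P$.*

*Then the conclusions of Theorem 1 hold, with $f(x,y)\ge0$ read as $\Phi(x,y)\in P$ and $f(x,y)<0$ as $\Phi(x,y)\notin P$.*

*Proof* Let $f$ equal $0$ where $\Phi\in P$ and $-1$ elsewhere. Let $g$ equal $0$ where $\Psi\in Q$ and $1$ elsewhere. Apply Theorem 1. ∎

**Remark 4** Let $E$ be a topological vector space ordered by a convex cone $C$ with nonempty interior. The choices $(P,Q)=(C,\,E\setminus\operatorname{int}C)$ and $(P,Q)=(E\setminus(-\operatorname{int}C),\,-C)$ give the two vector problems studied in [3, Sect. 4].
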